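# Posterior Inference of Mixture Weights under General Independent Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Topic models and Poisson factor models describe each document, or each user, as a mixture of shared components. Once the components are learned, processing a new document requires the posterior of its mixture weights. This computation is tractable when the posterior density is log-concave, and NP-hard under extremely sparse Dirichlet priors. These two facts leave most priors unclassified, including log-normal and spike-and-slab priors.

In this work, we give a complexity dichotomy for independent priors on the unnormalized weights. The only restriction on their shape is that some prior has an infinite exponential moment. In the Poisson model, assuming NP ≠ RP, inference is tractable exactly when the *number of observations produced by each component* has a log-concave prior law. In that case the ordinary collapsed Gibbs sampler has relaxation time at most $8N^4$ on every document of length $N$, even when the priors have atoms. Otherwise, approximate sampling is NP-hard, and so is approximating the evidence within a factor $e^{cN}$. When the document length is not modeled, the boundary moves to log-concavity of the priors themselves. The mixing bound follows from a dimension-free Poincaré inequality for the normalized coefficients of Lorentzian polynomials.

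## 1 Introduction

Mixed-membership models explain many datasets with one collection of components, letting each dataset combine them with its own weights. Examples include latent Dirichlet allocation (LDA) [1], the correlated topic model [2], and Poisson factorization [3]. Given the components and a new dataset, one usually wants to sample from the posterior, or to estimate the evidence (the marginal likelihood) in order to evaluate the model.

The main difference among these models is the prior on the weights. It is chosen to express sparsity or heavy tails, often without a guarantee that inference remains possible. We ask which priors allow polynomial-time inference for all components and all datasets.

**Previous work on inference with known components.** Sontag and Roy [4] studied this question for the symmetric Dirichlet prior with parameter $\alpha$. For $\alpha\ge1$, the posterior density is log-concave and the samplers of Lovász and Vempala [5] apply. For exponentially small $\alpha$, they proved NP-hardness by a reduction from set cover. They left the general sampling question open.

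Arora et al. [6] obtain inference guarantees under conditions on the topic matrix. Tosh and Dasgupta [7] prove hardness for a different posterior, that of the topics themselves. Ascolani, Manildo and Zanella [8] compare Gibbs samplers for mixtures and derive scaling limits under a Dirichlet prior. None of these works determines the set of tractable priors.

**Previous work on discrete log-concavity.** Anari et al. [9] prove rapid mixing for distributions whose generating polynomial is strongly log-concave, or equivalently Lorentzian [10]. Applied directly to our posterior, their theory needs the moment sequence of each exponentially tilted prior to be log-concave. Moment sequences are always log-convex, so this covers only deterministic weights. We need the case where the *exponential* generating polynomial is Lorentzian.

**Our contributions.** We show that tractability is decided by one sequence per prior: the law of a Poisson variable whose mean is drawn from that prior.

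First, a single violation of log-concavity in this sequence, however small, can be amplified into NP-hardness. The amplification needs one prior with an infinite exponential moment, and no other regularity.

Second, when there is no violation, both standard Gibbs samplers mix in polynomial time. Our spectral gap bounds do not depend on the priors, the components, or their number. The tractable class is strictly larger than the class of log-concave priors. For example, spike-and-slab priors have a sharp computational threshold at an explicit positive spike mass.

Third, we classify the priors for the model in which the document length is fixed. The Dirichlet question of [4] is a special case of either classification.

**Paper outline.** Section 2 defines the two models and states the hardness results and the dichotomy. Section 3 presents the algorithms and the general inequality behind their analysis. Section 4 concludes. Proofs are in the appendix.

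## 2 Problem Formulation

Fix a finite set $\mathcal P$ of probability measures on $[0,\infty)$, none equal to $\delta_0$. An instance consists of priors $\nu_1,\dots,\nu_K\in\mathcal P$ and a nonnegative rational $N\times K$ matrix $\psi$ with no zero row. The entry $\psi_{ik}$ is the probability of observation $i$ under component $k$. Rescaling $\psi$ leaves the posterior unchanged, and an unobserved symbol can absorb the remaining mass of each component. We therefore impose no normalization on $\psi$.

The weights $X_k\sim\nu_k$ are independent, and $|X|=\sum_kX_k$. Each observation independently receives label $z_i=k$ with probability $X_k/|X|$, and is then drawn from component $k$. We consider two models.

- In the **Poisson model**, the length is $N\sim\mathrm{Poisson}(|X|)$.
- In the **fixed-length model**, $N$ is given and we condition on $|X|>0$.

For gamma priors with a common scale, both give the LDA posterior.

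For $X\sim\nu$ and $u>0$, define the *count law*
$$a_u^\nu(j)=\mathbb E\big[e^{-uX}(uX)^j/j!\big]>0,\qquad j=0,1,\dots$$
We write $a^\nu=a_1^\nu$ and $a_k=a^{\nu_k}$. Let $n_k=n_k(z)$ be the number of labels equal to $k$, and set
$$W_u(z)=\prod_{i=1}^N\psi_{iz_i}\prod_{k=1}^K n_k!\,a_u^{\nu_k}(n_k).$$
In the Poisson model, the posterior of the labels is
$$\mu(z)=\frac{W_1(z)}{Z},\qquad Z=\mathbb E\Big[e^{-|X|}\prod_i\langle\psi_i,X\rangle\Big],\tag{1}$$
and the evidence is $Z/N!$. In the fixed-length model, the identity $|X|^{-N}=\int_0^\infty u^{N-1}e^{-u|X|}\,du/\Gamma(N)$, a standard device for normalized priors [11], gives
$$\mu(z)\propto\int_0^\infty W_u(z)\,\frac{du}{u}.\tag{2}$$

We state sampling results for the labels. Given the weights, the labels are independent, so a sampler for the weights yields one for the labels.

We call inference *tractable* if a randomized algorithm can both sample from $\mu$ within total variation $\epsilon$ and estimate the evidence within relative error $\epsilon$, in time polynomial in the input size and $1/\epsilon$. Estimates must succeed with probability at least $3/4$.

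### 2.1 A Hardness Result

**Definition 1.** A prior $\nu$ has *log-concave counts* if
$$a^\nu(j)^2\ge a^\nu(j-1)\,a^\nu(j+1)\qquad\text{for all }j\ge1.$$
It is *log-concave* if it is a point mass or has a log-concave density.

Every log-concave prior has log-concave counts (Lemma B.1). The converse is false, as Section 2.3 shows.

**Assumption 1.** Some prior in $\mathcal P$ satisfies $\mathbb E\,e^{tX}=\infty$ for some $t>0$.

**Theorem 2.1.** *Suppose that Assumption 1 holds, that some prior in $\mathcal P$ does not have log-concave counts, and that $\mathrm{NP}\ne\mathrm{RP}$. There is $c>0$ such that, in the Poisson model, no randomized polynomial-time algorithm does any of the following:*

1. *sample from $\mu$ within total variation $1/2$;*
2. *approximate the evidence within a factor $e^{cN}$;*
3. *approximate the posterior means of $X_1,\dots,X_K$ within a factor $e^c$.*

*This holds even when every row of $\psi$ has two nonzero entries.*

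**Theorem 2.2.** *Suppose that Assumption 1 holds, that the priors in $\mathcal P$ have finite means, that one of them is not log-concave, and that $\mathrm{NP}\ne\mathrm{RP}$. In the fixed-length model, no randomized polynomial-time algorithm samples from $\mu$ within total variation $1/2$. The evidence has no fully polynomial randomized approximation scheme.*

The proofs are in Apps. A and B. As in [4], the reduction makes the posterior favor small covers. There, a vanishing Dirichlet parameter supplies the penalty for using a component. Here the priors are fixed, and we create the penalty with a gadget that has two coexisting phases, in the spirit of the gadgets used for spin systems [12].

### 2.2 Inference under Log-Concave Counts

The algorithms need to evaluate the count laws.

**Assumption 2.** For $\nu\in\mathcal P$ and rational $u>0$, the number $\log a_u^\nu(j)$ can be computed within error $\epsilon$ in time polynomial in $j$, $1/\epsilon$, and the bit length of $u$.

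Theorems 2.1 and 2.2, together with Theorems 3.1 and 3.2 below, give our main result.

**Theorem 2.3.** *Suppose that Assumptions 1 and 2 hold and that $\mathrm{NP}\ne\mathrm{RP}$.*

1. *Inference in the Poisson model is tractable if and only if every prior in $\mathcal P$ has log-concave counts.*
2. *If the priors have finite means, inference in the fixed-length model is tractable if and only if every prior in $\mathcal P$ is log-concave.*

**Remark 1.** The exponential prior is log-concave and satisfies Assumption 1. Hence the class in part 1 is maximal. Any prior outside it, whatever its tail, makes inference hard when used alongside the exponential prior.

### 2.3 Classifying Standard Priors

In the following examples, all components share one prior, which satisfies Assumption 1.

**Gamma priors (LDA).** For shape $\alpha$, the ratio $a(j+1)/a(j)$ is proportional to $(j+\alpha)/(j+1)$. Both models are tractable exactly when $\alpha\ge1$.

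**Heavy-tailed priors.** A log-concave count law has a finite exponential moment, and $\sum_j a(j)s^j=\mathbb E\,e^{(s-1)X}$. Thus a prior with no finite exponential moment never has log-concave counts. The Poisson model is hard for every log-normal, inverse-gamma and half-Cauchy prior. The fixed-length model is hard for every log-normal prior. In particular, the correlated topic model is hard with covariance $\sigma^2I$, for every fixed $\sigma>0$.

**Spike-and-slab priors.** Let $\nu=\pi_0\delta_0+(1-\pi_0)\,\mathrm{Gamma}(\alpha,\beta)$, with scale $\beta$ and $0<\pi_0<1$. Then
$$a(j)=\pi_0\mathbf 1_{\{j=0\}}+\frac{1-\pi_0}{(1+\beta)^\alpha}\,\frac{\Gamma(\alpha+j)}{\Gamma(\alpha)\,j!}\Big(\frac{\beta}{1+\beta}\Big)^j.$$
The inequalities of Definition 1 for $j\ge2$ say that $\alpha\ge1$. The one for $j=1$ is
$$\frac{\pi_0}{1-\pi_0}\le\frac{\alpha-1}{(\alpha+1)(1+\beta)^\alpha},\tag{3}$$
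which already forces $\alpha>1$. The Poisson model is therefore tractable exactly when (3) holds, although its posterior may be spread over exponentially many faces of the orthant. The fixed-length model is hard for every $\pi_0>0$.

## 3 Gibbs Sampling

### 3.1 Two Standard Samplers

In the Poisson model, the weights are independent given the labels, and $X_k$ has law $\omega_{k,n_k}$, where
$$\omega_{k,j}(dx)=\frac{e^{-x}x^j\,\nu_k(dx)}{j!\,a_k(j)}.$$
The mean of this law is
$$R_k(j)=(j+1)\,a_k(j+1)/a_k(j).$$

- The **data augmentation sampler** draws $X$ given $z$. It then draws all labels independently, with $\Pr(z_i=k)\propto\psi_{ik}X_k$.
- The **collapsed sampler** picks a uniform $i$. It sets $z_i=k$ with probability proportional to $\psi_{ik}R_k(n_k^{-i})$, where $n^{-i}$ counts the other labels.

### 3.2 Algorithm for the Poisson Model

**Theorem 3.1.** *Suppose that $\nu_1,\dots,\nu_K$ have log-concave counts. For every $\psi$, the spectral gaps of the data augmentation sampler and the collapsed sampler are at least*
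$$\frac1{8N^3}\qquad\text{and}\qquad\frac1{8N^4},$$
*respectively. Started from $z_i^0\in\arg\max_k\psi_{ik}R_k(0)$, the collapsed sampler is within total variation $\epsilon$ of $\mu$ after $8N^4\big(N\log(NK)+\log(1/\epsilon)\big)$ steps. Under Assumption 2, inference in the Poisson model is tractable.*

The proof is in App. C.2.

### 3.3 Algorithm for the Fixed-Length Model

By (2), the fixed-length posterior is a mixture of Poisson-model posteriors indexed by $u$. The algorithm estimates their normalizers on a geometric grid, picks a grid point accordingly, and runs the collapsed sampler there (see App. C.3).

**Theorem 3.2.** *Under Assumption 2, if every prior in $\mathcal P$ is log-concave, then inference in the fixed-length model is tractable.*

### 3.4 A Poincaré Inequality for Lorentzian Arrays

Theorem 3.1 rests on a statement about lattice distributions that does not involve mixtures. Let $\Delta_N=\{n\in\mathbb Z_{\ge0}^K:\sum_kn_k=N\}$. Functions on $\Delta_N$ are extended by zero to $\mathbb Z^K$.

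A set $S\subseteq\Delta_N$ is *M-convex* if, whenever $n,n'\in S$ and $n_k>n'_k$, there is $l$ with $n_l<n'_l$ and $n-e_k+e_l\in S$.

**Definition 2.** A function $Q:\Delta_N\to\mathbb R_{\ge0}$ is a *Lorentzian array* if its support is M-convex and, for every $m\in\Delta_{N-2}$, the matrix $\big(Q(m+e_k+e_l)\big)_{k,l}$ has at most one positive eigenvalue.

Equivalently, $\sum_nQ(n)x^n/n!$ is a Lorentzian polynomial [10], where $n!=\prod_kn_k!$. For $g:\Delta_N\to\mathbb R$, define
$$\mathcal E_Q(g)=\sum_{m\in\Delta_{N-1}}\ \min_{c\in\mathbb R}\ \sum_{l=1}^KQ(m+e_l)\big(g(m+e_l)-c\big)^2.$$

**Theorem 3.3.** *If a probability distribution $Q$ on $\Delta_N$ is a Lorentzian array, then every $g$ satisfies*
$$\operatorname{Var}_Q(g)\le4N^2\,\mathcal E_Q(g).$$

The order $N^2$ is optimal. For $K=2$, uniform $Q$ and $g(n)=n_1$, we have $\operatorname{Var}_Q(g)/\mathcal E_Q(g)=(N+1)(N+2)/6$.

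The proof (App. C.1) uses the comparison of up and down walks from [13, 9]. We first translate $Q$ far from the boundary of the orthant, so that a down step becomes convolution with independent noise. The comparison then gives a lattice counterpart of the spectral monotonicity under Gaussian convolution proved by Klartag and Putterman [14].

## 4 Conclusion

We identified the independent priors under which mixture weights can be inferred in polynomial time, subject to one tail condition. In the Poisson model, either the collapsed Gibbs sampler succeeds on every input, or no polynomial-time algorithm does unless NP = RP.

Two questions remain. The hardness results do not cover families in which every prior has all exponential moments finite, and the boundary may be different there. We have also not optimized the powers of $N$ in Theorem 3.1.

## References

[1] D. Blei, A. Ng, M. Jordan. Latent Dirichlet allocation. *JMLR*, 2003.

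[2] D. Blei, J. Lafferty. A correlated topic model of Science. *Ann. Appl. Stat.*, 2007.

[3] J. Canny. GaP: a factor model for discrete data. *SIGIR*, 2004.

[4] D. Sontag, D. Roy. Complexity of inference in latent Dirichlet allocation. *NIPS*, 2011.

[5] L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*, 2006.

[6] S. Arora, R. Ge, F. Koehler, T. Ma, A. Moitra. Provable algorithms for inference in topic models. *ICML*, 2016.

[7] C. Tosh, S. Dasgupta. The relative complexity of maximum likelihood estimation, MAP estimation, and sampling. *COLT*, 2019.

[8] F. Ascolani, P. Manildo, G. Zanella. A fast non-reversible sampler for Bayesian mixture models. arXiv:2510.03226.

[9] N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant. Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. *STOC*, 2019.

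[10] P. Brändén, J. Huh. Lorentzian polynomials. *Ann. of Math.*, 2020.

[11] L. James, A. Lijoi, I. Prünster. Posterior analysis for normalized random measures with independent increments. *Scand. J. Stat.*, 2009.

[12] A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.

[13] T. Kaufman, I. Oppenheim. High order random walks: beyond spectral gap. *Combinatorica*, 2020.

[14] B. Klartag, E. Putterman. Spectral monotonicity under Gaussian convolution. *Ann. Fac. Sci. Toulouse Math.*, 2023.

[15] P. Berman, M. Karpinski. On some tighter inapproximability results. *ICALP*, 1999.

[16] S. Karlin, F. Proschan, R. Barlow. Moment inequalities of Pólya frequency functions. *Pacific J. Math.*, 1961.

[17] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 1974.

[18] M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.*, 1986.

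[19] J. Liu, W. Wong, A. Kong. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika*, 1994.

# Appendix

## A Proof of Theorem 2.1

Let $\nu\in\mathcal P$ fail Definition 1, and let $\nu'\in\mathcal P$ satisfy Assumption 1. They may coincide. Write $a=a^\nu$ and choose $B\ge2$ with $a(B)a(B-2)>a(B-1)^2$. Define
$$\Phi(x)=\frac{\mathbb E_\nu[e^{-X}(X+x)^B]}{B!\,a(B)}=\sum_{j=0}^B\frac{a(B-j)}{a(B)}\frac{x^j}{j!},\qquad \omega(dx)=\frac{e^{-x}\nu'(dx)}{a^{\nu'}(0)}.$$
Then $\omega$ is a probability measure, $\Phi$ is increasing on $[0,\infty)$, $\Phi(0)=1$, and $(\log\Phi)''(0)>0$.

### A.1 The Gadget

The next lemma tilts $\omega$ so that the weight is usually bounded, but has order $L$ with probability of order $p$.

**Lemma A.1.** *There is an integer $A>1$ with the following property. For every $p\in(0,1)$ there are an integer $r\ge1$ and rationals $s,L>0$ such that $M_j=\int x^j\,\Phi(sx)^r\,\omega(dx)$ satisfies*
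$$A^{-1}<M_0<A,\qquad A^{-1}<\frac{M_j}{pL^j}<A\quad(j=1,2,3).\tag{4}$$

*Proof.* We first fix constants that do not depend on $p$.

The function $x^{-1}\log\Phi(x)$ tends to $\Phi'(0)$ at $0$, is strictly increasing near $0$, and tends to $0$ at infinity. It therefore attains a maximum $\lambda>\Phi'(0)$ at some $x_*>0$. Choose $\lambda'\in(\Phi'(0),\lambda)$. There is $b\in(0,1)$ such that
$$\log\Phi(x)\le\lambda'x\qquad\text{for }x\ge0\text{ outside }[bx_*,\,x_*/b].\tag{5}$$

Let
$$\kappa=\liminf_{x\to\infty}\ -\frac1x\log\omega([x,\infty)).$$
The factor $e^{-x}$ in $\omega$ gives $\kappa\ge1$. We have $\int e^{tx}\,d\omega<\infty$ for all $t<\kappa$, so Assumption 1 gives $\kappa<\infty$. Choose $\sigma$ with $\sigma\lambda'<\kappa<\sigma\lambda$, and set
$$C_0=\int(1+x)^3e^{\sigma\lambda'x}\,d\omega<\infty,\qquad C_1=\Phi(x_*/b).$$

For $L>0$ and integers $0\le r\le r_*=\lfloor\sigma L/x_*\rfloor$, define
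$$w_r(x)=\Phi(x_*x/L)^r,\qquad J=[bL,\,L/b],\qquad S_r=\int_Jw_r\,d\omega.$$
By (5), $w_r(x)\le e^{\sigma\lambda'x}$ outside $J$. Hence
$$\int_{J^c}(1+x)^3\,w_r\,d\omega\le C_0.\tag{6}$$

We have $S_{r+1}\le C_1S_r$, and $S_0\to0$ as $L\to\infty$. Since $w_{r_*}$ is nondecreasing,
$$S_{r_*}+C_0\ \ge\ w_{r_*}(L)\,\omega([L,\infty))\ \ge\ e^{\sigma\lambda L-\lambda x_*}\,\omega([L,\infty)).$$
The right side diverges along a sequence $L\to\infty$ that realizes $\kappa$.

Given $p$, we can thus choose $L\ge1/p$ with $S_0<p\le S_{r_*}$. The first $r$ with $S_r\ge p$ satisfies $S_r\le C_1p$. Take $s=x_*/L$. Then (6) and $pL^j\ge1$ give
$$1\le M_0\le C_0+C_1,\qquad b^3\le\frac{M_j}{pL^j}\le C_0+C_1b^{-3}\quad(j=1,2,3).$$
Any integer $A>(C_0+C_1)b^{-3}$ satisfies (4). The inequalities are strict and each $M_j$ is a polynomial in $s$, so $s$ and $L$ can be replaced by nearby rationals. ∎

### A.2 The Reduction

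Let $\tau(G)$ be the minimum size of a vertex cover of $G=(V,E)$, and let $H=|V|$. We use the following result [15]. For some rational $\gamma>0$, given $G$ of maximum degree $3$ and an integer $t$, it is NP-hard to distinguish $\tau(G)\le t$ from $\tau(G)\ge t+\gamma H$.

Choose a rational $p$ with $3A^2p^\gamma\le2^{-10}$, and take $r,s,L$ from Lemma A.1. These are constants that depend only on $\mathcal P$. Build an instance as follows.

- Each vertex has one *hub* component with prior $\nu'$, and $r$ *leaf* components with prior $\nu$.
- Each leaf has $B$ observations. Their rows have entry $1$ at the leaf and $s$ at its hub.
- Each edge has one observation. Its row has entry $1$ at the hubs of its two endpoints.

All other entries are zero, and $N\le(Br+2)H$.

The labels of the edge observations form an assignment $o$ of edges to endpoints. Let $d_v\le3$ be the number of edges assigned to $v$. The set $C(o)=\{v:d_v\ge1\}$ is a vertex cover, and some $o$ has $|C(o)|=\tau(G)$. There are $2^{|E|}\le3^H$ assignments.

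Given the weight $x$ of its hub, summing over the labels of a leaf's observations and integrating the leaf's weight gives $B!\,a(B)\,\Phi(sx)$. By (1), the total weight of $o$ is therefore
$$c_0^H\prod_vM_{d_v},\qquad c_0=a^{\nu'}(0)\,\big(B!\,a(B)\big)^r.$$
By (4), the product $\prod_vM_{d_v}$ is within a factor $A^H$ of $L^{|E|}p^{|C(o)|}$. Consequently,
$$\mu\big(|C(o)|\ge\tau(G)+\gamma H\big)\le(3A^2p^\gamma)^H\le2^{-10H},\tag{7}$$
$$A^{-H}\le\frac{Z}{c_0^H\,L^{|E|}\,p^{\tau(G)}}\le(3A)^H.\tag{8}$$

**Sampling.** Run the sampler, and accept if its output gives a vertex cover of size less than $t+\gamma H$. This never happens when $\tau(G)\ge t+\gamma H$. When $\tau(G)\le t$, it happens with probability at least $1/2-2^{-10}$ by (7). Thus NP = RP.

**Evidence.** By (8), the lower bound on $Z$ when $\tau(G)\le t$ exceeds the upper bound in the other case by a factor of at least $2^{10H}$. The two cases are distinguished by an estimate of $Z$ within a factor $2^H$, together with a fixed rational within a factor $2$ of $c_0$. With $c=(\log2)/(Br+2)$, we obtain NP ⊆ BPP, which implies NP = RP.

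**Posterior means.** Let $Z_i$ be the normalizer for the first $i$ observations. By (1),
$$Z_i/Z_{i-1}=\big\langle\psi_i,\ \mathbb E[X\mid\text{first }i-1\text{ observations}]\big\rangle,\tag{9}$$
where the expectation is the posterior mean for the instance with $i-1$ rows. Means within a factor $e^c$ thus give $Z/Z_0$ within a factor $e^{cN}$. Since $Z_0=\prod_ka_k(0)$ is the $H$-th power of a constant, the preceding argument applies. ∎

## B Proof of Theorem 2.2

### B.1 Supporting Lemmas

**Lemma B.1.** *If $\nu$ is log-concave, then $a_u^\nu$ is log-concave for every $u>0$. Otherwise, there is $u_0$ such that $a_u^\nu$ is not log-concave for any $u\ge u_0$.*

*Proof.* For a log-concave integrable function $f$ on $[0,\infty)$, the sequence $\int x^jf(x)\,dx/j!$ is log-concave [16]. Apply this to $e^{-ux}$ times the density of $\nu$. If $\nu$ is a point mass, the count law is Poisson, which is log-concave.

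Conversely, suppose that $a_u=a_u^\nu$ is log-concave for arbitrarily large $u$. For such $u$, let $F(y)=\sum_ja_u(j)y^j/j!$. Then $F'(y)/F(y)$ is the mean of the nonincreasing sequence $a_u(j+1)/a_u(j)$ under the law proportional to $a_u(j)y^j/j!$. This law is stochastically increasing in $y$, so $F$ is log-concave.

Hence $ue^{-ux}F(ux)$ is a log-concave density. It is the density of $Y/u$, where $j\sim\mathrm{Poisson}(uX)$ and $Y\sim\mathrm{Gamma}(j+1,1)$. Given $X$, this variable has mean $X+1/u$ and variance $(2uX+1)/u^2$, so it converges to $X$ in probability. Weak limits of log-concave measures are log-concave [17], and so $\nu$ is log-concave. ∎

**Lemma B.2.** *If $\nu$ has a finite mean and $u_0>0$, there is $m\ge1$ such that the smallest maximizer of $u\mapsto a_u^\nu(m)$ exceeds $u_0$. Moreover, $\int_0^\infty a_u^\nu(m)\,du/u\le1$.*

*Proof.* For $m\ge1$, the function is continuous and positive, and vanishes at $0$ and at infinity. It therefore has a smallest maximizer.

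Let $Y_m\sim\mathrm{Gamma}(m,1)$ be independent of $X$. The measure $m\,a_u^\nu(m)\,du/u$ is the law of $Y_m/X$ restricted to $\{X>0\}$. This proves the integral bound. The variables $Y_m/m$ are tight in $(0,\infty)$. So for some $D>1$, this measure gives $[m/D,\,mD]$ a mass that is bounded below uniformly in $m$. It follows that $\sup_ua_u^\nu(m)\ge c'/m$ for some $c'>0$, and
$$\sum_{m\ge1}\ \sup_u\,a_u^\nu(m)=\infty.$$

On the other hand, $e^{-y}y^m/m!$ is at most $1$ and is increasing on $[0,m]$. Splitting the sum at $m=u_0X$ gives
$$\sum_{m\ge1}\ \sup_{u\le u_0}a_u^\nu(m)\le u_0\,\mathbb EX+1<\infty.$$
The two suprema thus differ for some $m$. ∎

### B.2 The Reduction

Let $\nu\in\mathcal P$ not be log-concave, and write $a_u=a_u^\nu$. Take $u_0$ from Lemma B.1, and take $m$ and the smallest maximizer $u_*>u_0$ from Lemma B.2.

Apply the construction of App. A to the priors $\nu,\nu'$ scaled by $u_*$. The first scaled prior fails Definition 1, and the second still satisfies Assumption 1. With $B,r,s$ held fixed, the numbers $M_j$ depend continuously on the scale $u$. Hence (4) holds for all $u$ in some interval $I=[u_*-\delta,\,u_*+\delta]\subset(0,\infty)$. The bound (7) then holds for the law proportional to $W_u$, for every $u\in I$.

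We use this matrix $\psi$ with the unscaled priors, and add components that force $u$ into $I$:

- $H^4$ components with prior $\nu$, each with $m$ observations that only it can produce;
- $H^2$ components with prior $\nu$ and zero columns.

By (2), the posterior is the $z$-marginal of the law proportional to
$$W_u(z)\,h(u)\,\frac{du}u,\qquad h(u)=a_u(m)^{H^4}\,a_u(0)^{H^2},$$
where $W_u$ refers to the instance before these additions. Below, $C$ and $c'$ are positive constants independent of $G$.

That instance has $O(H)$ components and observations, and each component can receive a bounded number of labels. Since count probabilities are at most $1$, we have $\sum_zW_u(z)\le C^H$ for all $u$. By continuity and positivity, $\sum_zW_u(z)\ge C^{-H}$ on $I$.

The functions $\log a_u(m)$ and $\log a_u(0)$ are Lipschitz on $I$. Integrating over $|u-u_*|\le\delta H^{-4}$ gives
$$\int_Ih(u)\,\frac{du}u\ge c'H^{-4}\,h(u_*).$$

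For $u>u_*+\delta$, we have $a_u(m)\le a_{u_*}(m)$ and $a_u(0)\le a_{u_*+\delta}(0)<a_{u_*}(0)$. For $u<u_*-\delta$, the ratio $a_u(m)/a_{u_*}(m)$ is bounded away from $1$, because $u_*$ is the smallest maximizer, and $a_u(0)\le1$. In both cases, for large $H$,
$$h(u)\le h(u_*)\,e^{-c'H^2}\,\frac{a_u(m)}{a_{u_*}(m)}.$$
By the integral bound in Lemma B.2, $\Pr(u\notin I)\le e^{O(H)-c'H^2}$, which tends to $0$.

A posterior sample therefore has $|C(o)|<\tau(G)+\gamma H$ with probability $1-o(1)$, and the sampling argument of App. A.2 applies.

Finally, fixing a label amounts to zeroing all but one entry of its row. An approximation scheme for the evidence would thus give a sampler by drawing the labels one at a time [18]. ∎

## C Convergence Proofs

We prove the general inequality first, and then derive the results for the two models.

### C.1 Proof of Theorem 3.3

We use two facts from [10]. A product of linear forms with nonnegative coefficients is Lorentzian. If $F$ is Lorentzian, then so is $\sum_k\partial_kF$.

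**Lemma C.1.** *Let $Q$ be a Lorentzian array. Then so are:*

1. *$n\mapsto Q(n-v)$, for every $v\in\mathbb Z_{\ge0}^K$;*
2. *$n\mapsto Q(n)\prod_ka_k(n_k)$, for positive log-concave sequences $a_k$.*

*Proof.* For $m\in\mathbb Z^K$ with $\sum_km_k=N-2$, let $\Lambda=\big(Q(m+e_k+e_l)\big)_{k,l}$.

For part 1, translation preserves M-convexity. It remains to check $\Lambda$ when some $m_j$ is negative. In that case $\Lambda_{kl}=0$ whenever $k,l\ne j$. The quadratic form of $\Lambda$ vanishes on a hyperplane, so $\Lambda$ has at most one positive eigenvalue.

For part 2, the support is unchanged. For $m\in\Delta_{N-2}$, let $D$ be diagonal with $D_{kk}=a_k(m_k+1)/a_k(m_k)$. The new matrix is a positive multiple of
$$D\Lambda D-\operatorname{diag}\Big(\Lambda_{kk}\Big[D_{kk}^2-\frac{a_k(m_k+2)}{a_k(m_k)}\Big]\Big).$$
The subtracted matrix is positive semidefinite by log-concavity. So the number of positive eigenvalues is still at most one. ∎

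*Proof of Theorem 3.3.* We may assume that $K\ge2$ and $\mathbb E_Qg=0$. Let $T=2KN^2$, and translate $Q$ and $g$ by $(T,\dots,T)$. Draw $Y_0$ from the translated law, and set
$$Y_t=Y_{t-1}-e_{J_t},\qquad t=1,\dots,T,$$
where the $J_t$ are uniform on $\{1,\dots,K\}$, independent of each other and of $Y_0$. All $Y_t$ are nonnegative. Their laws satisfy $Q_t(y)=K^{-1}\sum_kQ_{t-1}(y+e_k)$, which corresponds to applying $K^{-1}\sum_k\partial_k$ to the exponential generating polynomial. By Lemma C.1 and the fact above, every $Q_t$ is a Lorentzian array.

**Step 1: comparing two conditional expectations.** Fix $1\le t<T$ and a function $\varphi$. Let $Y_t'=Y_{t-1}-e_{J_{t+1}}$. Given $Y_{t-1}$, the variables $Y_t$ and $Y_t'$ are independent and identically distributed. Thus
$$\mathbb E[\varphi(Y_t)\varphi(Y_t')]=\big\|\mathbb E[\varphi(Y_t)\mid Y_{t-1}]\big\|_2^2.$$
Given $Y_{t+1}=m$, the pair $(Y_t,Y_t')$ equals $(m+e_k,\,m+e_l)$ with probability proportional to $\Lambda_{kl}=Q_{t-1}(m+e_k+e_l)$. Since $\Lambda$ has at most one positive eigenvalue and $\mathbf 1^\top\Lambda\mathbf 1>0$, every vector $x$ satisfies
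$$(x^\top\Lambda x)\,(\mathbf 1^\top\Lambda\mathbf 1)\le(\mathbf 1^\top\Lambda x)^2.$$
Otherwise $\Lambda$ would be positive definite on the plane spanned by $x$ and $\mathbf 1$. Taking $x_k=\varphi(m+e_k)$ and averaging over $m$ gives
$$\big\|\mathbb E[\varphi(Y_t)\mid Y_{t-1}]\big\|_2\le\big\|\mathbb E[\varphi(Y_t)\mid Y_{t+1}]\big\|_2.\tag{10}$$

**Step 2: log-convexity.** Let $g_t=\mathbb E[g(Y_0)\mid Y_t]$ and $v_t=\mathbb Eg_t^2$. The Markov property gives $g_{t+1}=\mathbb E[g_t\mid Y_{t+1}]$. By Cauchy–Schwarz and (10),
$$v_t=\mathbb E[g_{t-1}g_t]\le\sqrt{v_{t-1}}\ \big\|\mathbb E[g_t\mid Y_{t-1}]\big\|_2\le\sqrt{v_{t-1}v_{t+1}}.$$
If $v_1>0$, all $v_t$ are therefore positive, the ratios $v_{t+1}/v_t$ are nondecreasing, and
$$(v_1/v_0)^T\le v_T/v_0.\tag{11}$$

**Step 3: the noise hides $Y_0$.** Let $U=\sum_{t\le T}e_{J_t}$ and fix $k\ne l$. Condition on the coordinates of $U$ other than $k$ and $l$, which determine $S=U_k+U_l$. Then $U_k\sim\mathrm{Bin}(S,1/2)$. The total variation distance between this law and its unit shift is its largest atom, which is at most $(S+1)^{-1/2}$. Since $S\sim\mathrm{Bin}(T,2/K)$, we have $\mathbb E[(S+1)^{-1}]\le K/(2T)$. Hence
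$$d_{\rm TV}(U,\ U+e_k-e_l)\le\sqrt{K/(2T)}=\frac1{2N}.$$

Any two values of $Y_0$ differ by at most $N$ such shifts. The conditional laws of $Y_T$ given $Y_0$ are thus pairwise within total variation $1/2$. The same holds for the rows of the reversible kernel that draws $Y_T$ given $Y_0$ and then redraws $Y_0$ given $Y_T$. Its eigenvalues on centered functions are therefore at most $1/2$, and so $v_T\le v_0/2$.

**Conclusion.** By (11), or trivially if $v_1=0$,
$$v_1\le2^{-1/T}v_0\le\Big(1-\frac1{2T}\Big)v_0.$$
Moreover, $v_0-v_1=\mathbb E\operatorname{Var}(g(Y_0)\mid Y_1)=\mathcal E_Q(g)/K$. Values of $Y_1$ that have a negative coordinate once the translation is undone determine $Y_0$, so they contribute nothing. We conclude that $\mathcal E_Q(g)\ge Kv_0/(2T)=\operatorname{Var}_Q(g)/(4N^2)$. ∎

### C.2 Proof of Theorem 3.1

**The counts.** Write $\prod_i\langle\psi_i,x\rangle=\sum_nP(n)x^n/n!$, so that $P$ is a Lorentzian array. By (1), the posterior law of the count vector is
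$$Q(n)\propto P(n)\prod_ka_k(n_k).$$
It is a Lorentzian array by Lemma C.1. We also have
$$1\le\frac{R_k(j+1)}{R_k(j)}\le\frac{j+2}{j+1}\le2.\tag{12}$$
The first inequality is Cauchy–Schwarz, and the second is log-concavity of $a_k$.

**From counts to weights.** Let $q_x$ be the posterior law of the counts given $X=x$. We claim that every $g$ satisfies
$$\mathbb E\,\mathcal E_{q_X}(g)\ge\tfrac12\,\mathcal E_Q(g).\tag{13}$$

Fix $m\in\Delta_{N-1}$ and write $g_l=g(m+e_l)$. For $y\in\mathbb R_{\ge0}^K$, let
$$\mathcal D(y)=\min_c\sum_ly_l(g_l-c)^2=\frac{\sum_{k<l}y_ky_l(g_k-g_l)^2}{\sum_jy_j},$$
with $\mathcal D(0)=0$. Set
$$y_l=Q(m+e_l),\qquad \omega_m=\bigotimes_k\omega_{k,m_k},\qquad \xi_l(x)=x_l/R_l(m_l).$$
The joint posterior of $\{n=m+e_l,\ X\in dx\}$ is $y_l\,\xi_l(x)\,\omega_m(dx)$. Since $\mathcal D$ is homogeneous of degree one, the term of $m$ on the left of (13) equals
$$\int\mathcal D(y_1\xi_1,\dots,y_K\xi_K)\,d\omega_m.$$

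Under $\omega_m$, the $\xi_l$ are independent with mean $1$, and their second moments are at most $2$ by (12). Let $S=\sum_jy_j\xi_j$. For $k\ne l$ with $y_ky_l>0$, Cauchy–Schwarz gives
$$\int\frac{\xi_k\xi_l}{S}\,d\omega_m\ \ge\ \frac{\big(\int\xi_k\xi_l\,d\omega_m\big)^2}{\int\xi_k\xi_l\,S\,d\omega_m}\ \ge\ \frac1{2\sum_jy_j},$$
with the convention $0/0=0$. The term of $m$ is thus at least $\mathcal D(y)/2$. Summing over $m$ proves (13).

Each $n\in\Delta_N$ has at most $N$ representations as $m+e_l$ with $m\in\Delta_{N-1}$. Taking $c=\mathbb E_qg$ in every term shows that $\mathcal E_q(g)\le N\operatorname{Var}_q(g)$ for any law $q$. With (13) and Theorem 3.3, this gives
$$\mathbb E\operatorname{Var}(g(n)\mid X)\ge\frac{\operatorname{Var}_Q(g)}{8N^3}.\tag{14}$$

**Data augmentation.** We use the maximal correlation argument of [19]. Let $\rho^2=1-1/(8N^3)$. By (14), conditional expectation from centered functions of $n$ to functions of $X$ has norm at most $\rho$. So does its adjoint.

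The law of $X$ given $z$ depends only on $n$. Hence $\|\mathbb E[h(X)\mid z]\|_2\le\rho\|h\|_2$ for centered $h$. Taking adjoints again, every $f$ satisfies
$$\mathbb E\operatorname{Var}(f(z)\mid X)\ge\frac{\operatorname{Var}_\mu(f)}{8N^3}.$$
The left side is the Dirichlet form of the data augmentation sampler.

**The collapsed sampler.** The labels are independent given $X$. The Efron–Stein inequality and the law of total variance give
$$\mathbb E\operatorname{Var}(f\mid X)\le\sum_i\mathbb E\operatorname{Var}(f\mid X,z_{-i})\le\sum_i\mathbb E\operatorname{Var}(f\mid z_{-i}).$$
The last sum is $N$ times the Dirichlet form of the collapsed sampler, so its gap is at least $1/(8N^4)$. A related comparison of the two samplers appears in [8].

By (12), $R_k(0)\le R_k(j)\le(j+1)R_k(0)$. Since $n_k!\,a_k(n_k)=a_k(0)\prod_{j<n_k}R_k(j)$, the quantity $W_1(z)/\prod_ka_k(0)$ lies between $1$ and $N^N$ times $\prod_i\psi_{iz_i}R_{z_i}(0)$. Hence $\mu(z^0)\ge(NK)^{-N}$.

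The collapsed kernel is an average of orthogonal projections, so it is positive semidefinite. Its total variation error after $t$ steps is thus at most $\mu(z^0)^{-1/2}e^{-t/(8N^4)}$. This gives the stated mixing time.

**The evidence.** We have $Z_0=\prod_ka_k(0)$. By (9), $Z_i/Z_{i-1}$ is the mean of $\sum_k\psi_{ik}R_k(n_k)$ under the posterior for the first $i-1$ rows. This variable lies between $1$ and $N$ times the known number $\sum_k\psi_{ik}R_k(0)$. Polynomially many runs of the sampler therefore estimate every ratio within relative error $\epsilon/(4N)$ with high probability. Multiplying the estimates gives $Z$.

Under Assumption 2, the starting state, $Z_0$ and the transition probabilities can be computed to any inverse-polynomial accuracy, which suffices for polynomially many steps. ∎

### C.3 Proof of Theorem 3.2

By Lemma B.1 and Theorem 3.1, for any rational $u$ we can sample from the law proportional to $W_u$ and estimate $\sum_zW_u(z)$ in polynomial time.

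Let $u_j=(1+\epsilon/N)^j$ for $j\in\mathbb Z$, with $\epsilon$ rational. The function $u^{-N}W_u(z)$ is nonincreasing in $u$. For $u\in[u_j,u_{j+1}]$, this gives
$$e^{-\epsilon}\,W_{u_{j+1}}(z)\le W_u(z)\le e^{\epsilon}\,W_{u_j}(z).$$
For every $z$, the integral in (2) is thus within a factor $e^\epsilon$ of $\log(1+\epsilon/N)\sum_jW_{u_j}(z)$.

It remains to truncate the sum. For $1\le i\le N$, we have $a_u^\nu(i)\le u\,\mathbb EX$. A log-concave prior either has a bounded density $f$, in which case $a_u^\nu(i)\le\|f\|_\infty/u$, or is a point mass at $x_0>0$, in which case $a_u^\nu(i)\le(i+1)/(ux_0)$.

Apply these bounds to one component with $n_k\ge1$, and bound the other count probabilities by $1$. By (12), we also have $i!\,a_k(i)\ge a_k(0)R_k(0)^i$. For a constant $C$ depending only on $\mathcal P$, it follows that
$$W_u(z)\le C^{N+K}\,N!\,\min(u,1/u)\,W_1(z).$$
Keeping the terms with $|j|\le\mathrm{poly}(N,K,1/\epsilon)$ therefore changes the sum by a relative error of at most $\epsilon$, for every $z$.

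Estimate the normalizers at these grid points, with the success probability amplified by taking medians. Their sum, multiplied by $\log(1+\epsilon/N)/\Gamma(N)$, estimates the evidence within relative error $O(\epsilon)$. Choosing a grid point in proportion to its estimate and sampling there gives total variation error $O(\epsilon)$. Rescaling $\epsilon$ completes the proof. ∎
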